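\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Finite Sample Bound for\\ Binary Class Probability Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mey and Loog showed that an excess risk bound for a strictly proper composite loss yields a finite sample bound for the associated class probability estimator. We give a proof that uses only the monotonicity of an affine function, the minimum of finitely many positive numbers, and Markov's inequality. It needs no continuity, compactness or convex analysis. The proof also removes the convexity assumption from the theorem and makes the function $\delta(\epsilon)$ in the bound explicit. Up to a factor of three in $\epsilon$, this function is the best possible point-wise bound.
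\end{abstract}

\section{Introduction}

A classifier trained with a surrogate loss often carries an estimate $\hat\eta_n$ of the class probability $\eta$. The main theorem of \citet[Theorem~2]{mey} says how accurate this estimate is. Suppose that the loss is a natural class probability estimation (CPE) loss with a strictly convex conditional risk, and that the model is well specified. Then an excess risk of at most $B$ implies
\[
P\bigl(|\eta(X)-\hat\eta_n(X)|>\epsilon\bigr)\le B/\delta(\epsilon)
\]
for some $\delta(\epsilon)>0$.

The difficulty in this statement is uniformity. Strict properness assigns a positive cost to each wrong estimate, but the theorem needs one positive lower bound for all pairs of truth and estimate that are more than $\epsilon$ apart. We show that it is enough to look at finitely many pairs. An error larger than $\epsilon$ crosses a whole cell of a fixed grid, and it costs at least as much as mistaking one end of that cell for the other. The cheapest cell gives $\delta(\epsilon)$.

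Section~\ref{related} compares this argument with earlier ones, and Section~\ref{setup} fixes the setting. Section~\ref{behavior} proves the one inequality we need. In Section~\ref{main} we deduce the theorem, without the convexity assumption, and examine the resulting rate. Section~\ref{discussion} concludes.

\section{Related Work}\label{related}

\citet{mey} invert the two monotone branches of the conditional risk and appeal to the continuity of the inverses. As written, this gives a $\delta$ for each value of $\eta$, whereas their application of Markov's inequality requires one $\delta$ for all values. They also identify the excess risk of a prediction $v$ with that of $\psi(\psi^{-1}(v))$, where $\psi$ is the link. These can differ: for the squared hinge loss with $\eta=0$ and $v=2$ they are $9$ and $4$. We keep their setting and their final Markov step. Our bound is uniform by construction and is proved for $v$ itself.

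The closest complete argument we know is that of \citet[Theorem~6]{bao} and \citet[Section~4.1 and Theorem~10]{baotakatsu}, which also needs only strict properness. It has three steps. One shows that the Bayes risk is strictly concave, bounds the excess risk from below by the midpoint Jensen gap of the Bayes risk, and proves that the infimum of this gap over $\epsilon$-separated pairs, the modulus of convexity, is positive. Short calculations for the first two steps are in \citet[Section~2.3]{agarwal}. The third concerns a continuum of pairs, and the usual argument for it rests on compactness and the continuity of concave functions. In contrast, we use neither concavity nor continuity of the Bayes risk, and our minimum is over a finite set. For strongly proper losses \citep{agarwal} a uniform quadratic bound holds by definition, so the question does not arise.

Our two ingredients are not new. Lemma~\ref{between} is the reverse triangle inequality for Bregman divergences on a line \citep[Lemma~4.2]{abdullah}, stated for losses. We prove it by the linearity argument behind the order sensitivity of proper scores \citep[Proposition~3]{nau}. \citet[Propositions~2.5 and~2.9]{fissler} use order sensitivity to obtain self-calibration in the sense of \citet{steinwart}, with a $\delta$ that depends on the true distribution. Obtaining uniformity from monotonicity and a finite grid is familiar from the proof of the Glivenko--Cantelli theorem. Our contribution is the observation that these two ideas together prove the theorem.

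\section{Preliminaries}\label{setup}

The definitions in this section are those of \citet{mey}. Let $(X,Y)$ have distribution $P$ on $\mathcal X\times\{-1,1\}$, and put $\eta(x)=P(Y=1\mid X=x)$. Let $l:\{-1,1\}\times\mathcal V\to[0,\infty)$ be a loss; Appendix~\ref{infinite} allows the value $\infty$ as well. Let $\mathcal F$ be a class of predictors $f:\mathcal X\to\mathcal V$. We write $f_0$ for a minimizer of the risk $\mathbb E[l(Y,f(X))]$ over $\mathcal F$, and $f_n$ for a predictor learned from $n$ i.i.d.\ observations, such as an empirical risk minimizer. All functions of $X$ that occur are taken to be measurable.

For $p\in[0,1]$ and $v\in\mathcal V$, the conditional risk, its optimal value and the conditional excess risk are
\begin{gather*}
L(p,v)=p\,l(1,v)+(1-p)\,l(-1,v),\qquad L^*(p)=\inf_{v\in\mathcal V}L(p,v),\\
\Delta L(p,v)=L(p,v)-L^*(p)\ge 0.
\end{gather*}
The set of optimal predictions for $p$ is $v^*(p)=\{v:\Delta L(p,v)=0\}$. A \emph{link} is a map $\psi:[0,1]\to\mathcal V$.

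\begin{definition}\label{natural}
The pair $(l,\psi)$ is a natural CPE loss if
\begin{enumerate}
\item[(i)] it is strictly proper: $L(p,\psi(q))>L(p,\psi(p))$ whenever $q\ne p$;
\item[(ii)] it is non-degenerate: the image of $\psi$ meets every set $v^*(p)$;
\item[(iii)] the sets $v^*(p)$, $p\in[0,1]$, are disjoint and cover $\mathcal V$.
\end{enumerate}
In this case $\psi^{-1}(v)$ denotes the unique $q$ with $v\in v^*(q)$.
\end{definition}

The class probability estimator is $\hat\eta_n(x)=\psi^{-1}(f_n(x))$.

\section{Behavior of the Conditional Excess Risk}\label{behavior}

Let $(l,\psi)$ be a natural CPE loss. By (i), $\psi(p)$ minimizes $L(p,\cdot)$ over the image of $\psi$, and by (ii) this minimum is $L^*(p)$. Therefore
\begin{equation}\label{basic}
\psi(p)\in v^*(p)\qquad\text{and}\qquad \Delta L(p,\psi(q))>0\quad\text{for }q\ne p.
\end{equation}
The next lemma says that an error costs at least as much as its two parts together.

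\begin{lemma}\label{between}
Let $p,q\in[0,1]$ and $v\in v^*(q)$. If $t$ lies strictly between $p$ and $q$, then
\[
\Delta L(p,v)\ \ge\ \Delta L(p,\psi(t))+\Delta L(t,v).
\]
\end{lemma}

\begin{proof}
The function $D(r)=L(r,v)-L(r,\psi(t))$ is affine in $r$. Since $v$ is optimal for $q$ and $\psi(t)$ is optimal for $t$, we have $D(q)\le0\le D(t)$. An affine function that does not decrease from $q$ to $t$ does not decrease from $t$ onward to $p$. Hence
\[
\Delta L(p,v)-\Delta L(p,\psi(t))=D(p)\ge D(t)=\Delta L(t,v).\qedhere
\]
\end{proof}

\section{Convergence of the Estimator}\label{main}

\subsection{The True Risk Minimizer}

As in \citet{mey}, the model is assumed to be well specified.

\paragraph{Assumption A} There is an $f^*\in\mathcal F$ with $\psi^{-1}\circ f^*=\eta$.

\medskip
This means that $f^*(x)\in v^*(\eta(x))$, so the smallest risk in $\mathcal F$ is $\mathbb E[L^*(\eta(X))]$. It is finite because $L^*\le\max_y l(y,\psi(1/2))$. Conditioning on $X$ thus gives, for every predictor $f$,
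\begin{equation}\label{excess}
\mathbb E[l(Y,f(X))-l(Y,f_0(X))]=\mathbb E[\Delta L(\eta(X),f(X))].
\end{equation}
In particular, taking $f=f_0$ shows that $\psi^{-1}(f_0(X))=\eta(X)$ almost surely.

\subsection{The Empirical Risk Minimizer}

Below, $P$ and $\mathbb E$ refer to a new observation $(X,Y)$, with the sample held fixed.

\begin{definition}
A function $B^{\mathcal F}(n,\gamma)$ is an excess risk bound for $f_n$ if, for every $\gamma>0$, it tends to $0$ as $n\to\infty$ and
\begin{equation}\label{event}
\mathbb E[l(Y,f_n(X))-l(Y,f_0(X))]\le B^{\mathcal F}(n,\gamma)
\end{equation}
holds with probability at least $1-\gamma$ over the sample.
\end{definition}

\begin{theorem}\label{bound}
Let $(l,\psi)$ be a natural CPE loss, let Assumption A hold, and let $B^{\mathcal F}(n,\gamma)$ be an excess risk bound for $f_n$. For $\epsilon\in(0,1]$ put $k=\lceil2/\epsilon\rceil$ and
\begin{equation}\label{delta}
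\delta(\epsilon)=\min\Bigl\{\Delta L(s,\psi(t))\ :\ s,t\in\{0,\tfrac1k,\tfrac2k,\dots,1\},\ |s-t|=\tfrac1k\Bigr\}.
\end{equation}
Then $\delta(\epsilon)>0$, and with probability at least $1-\gamma$ we have, for all $\epsilon\in(0,1]$,
\[
P\bigl(|\eta(X)-\hat\eta_n(X)|>\epsilon\bigr)\le\frac{B^{\mathcal F}(n,\gamma)}{\delta(\epsilon)}.
\]
\end{theorem}

\begin{proof}
By \eqref{basic}, $\delta(\epsilon)$ is the minimum of $2k$ positive numbers, so it is positive.

Fix $x$, write $p=\eta(x)$, $v=f_n(x)$ and $q=\psi^{-1}(v)$, and suppose that $|p-q|>\epsilon$. The open interval between $p$ and $q$ is longer than $2/k$, so it contains two adjacent grid points. Call the one nearer to $p$ by the name $s$, and the other $t$. Lemma~\ref{between}, applied first with $s$ between $p$ and $q$ and then with $t$ between $s$ and $q$, gives
\begin{equation}\label{chain}
\Delta L(p,v)\ \ge\ \Delta L(s,v)\ \ge\ \Delta L(s,\psi(t))\ \ge\ \delta(\epsilon).
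\end{equation}
For every sample satisfying \eqref{event}, Markov's inequality and \eqref{excess} now yield
\[
\delta(\epsilon)\,P\bigl(|\eta(X)-\hat\eta_n(X)|>\epsilon\bigr)\le\mathbb E[\Delta L(\eta(X),f_n(X))]\le B^{\mathcal F}(n,\gamma).\qedhere
\]
\end{proof}

This is Theorem~2 of \citet{mey} without the hypothesis that $L(p,\psi(\cdot))$ is strictly convex. The function $\delta$ depends only on $(l,\psi)$, and not on $P$, $\mathcal F$, $n$ or $\gamma$. Since $|\eta-\hat\eta_n|\le1$, an $L_1$ bound follows at once.

\begin{corollary}
In the setting of Theorem~\ref{bound}, with probability at least $1-\gamma$,
\[
\mathbb E|\eta(X)-\hat\eta_n(X)|\le\inf_{0<\epsilon\le1}\Bigl(\epsilon+\frac{B^{\mathcal F}(n,\gamma)}{\delta(\epsilon)}\Bigr).
\]
For every $\gamma>0$ the right-hand side tends to $0$ as $n\to\infty$.
\end{corollary}

\subsection{Rate of Convergence}

We finally check how much is lost by passing to a grid. For $\epsilon\in(0,1)$, the best possible point-wise bound is
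\[
\delta^*(\epsilon)=\inf\{\Delta L(p,v):p\in[0,1],\ v\in\mathcal V,\ |p-\psi^{-1}(v)|>\epsilon\}.
\]
This is a uniform calibration function of the kind studied by \citet{steinwart}.

\begin{corollary}\label{sharp}
For every natural CPE loss and every $\epsilon\in(0,1)$,
\[
\delta^*(\epsilon/3)\le\delta(\epsilon)\le\delta^*(\epsilon).
\]
\end{corollary}

\begin{proof}
The derivation of \eqref{chain} applies to every pair $(p,v)$ with $|p-\psi^{-1}(v)|>\epsilon$, which gives the second inequality. For the first, note that $k<2/\epsilon+1<3/\epsilon$. Each pair in \eqref{delta} therefore has $|s-\psi^{-1}(\psi(t))|=1/k>\epsilon/3$.
\end{proof}

So any point-wise bound of order $\epsilon^a$, whether it comes from a modulus of continuity or a modulus of convexity, is matched by \eqref{delta} up to the factor $3^a$.

\paragraph{Example: Squared and Squared Hinge Loss} Take $(1-yv)^2$ on $\mathcal V=[-1,1]$ or $\max(0,1-yv)^2$ on $\mathcal V=\mathbb R$, with $\psi(t)=2t-1$. In both cases $\Delta L(s,\psi(t))=4(s-t)^2$, so $\delta(\epsilon)=4/k^2>4\epsilon^2/9$. Predictions outside $[-1,1]$ need no separate treatment.

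\paragraph{Example: Logistic Loss} Take $\ln(1+e^{-yv})$ on $\mathcal V=[-\infty,\infty]$, with $\psi(t)=\ln\frac{t}{1-t}$. Pinsker's inequality states that
\[
\Delta L(s,\psi(t))=s\ln\frac st+(1-s)\ln\frac{1-s}{1-t}\ge2(s-t)^2,
\]
so $\delta(\epsilon)>2\epsilon^2/9$.

\paragraph{Example: A Discontinuous Loss} On $\mathcal V=[0,1]$ with the identity link, take $l(1,v)=(1-v)^2+\mathbf 1\{v<\frac12\}$ and $l(-1,v)=v^2+\mathbf 1\{v\ge\frac12\}$. The indicator terms form a proper loss, so $\Delta L(s,t)\ge(s-t)^2$ and $\delta(\epsilon)>\epsilon^2/9$. This loss satisfies Definition~\ref{natural} but not the convexity hypothesis of \citet{mey}.

\section{Discussion and Conclusion}\label{discussion}

The finite sample bound rests on two facts. The conditional risk is affine in the true probability, so shrinking an error cannot raise its cost. Every error larger than $\epsilon$ can be shrunk to one of $2\lceil2/\epsilon\rceil$ fixed errors, each of which has positive cost.

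The argument has two limits. For a specific loss a direct computation gives a better constant, for instance $2\epsilon^2$ for the logistic loss. The proof also uses the order of $[0,1]$, so it does not recover the multiclass bounds of \citet{baotakatsu}.

\appendix
\section{Losses with Infinite Values}\label{infinite}

The logistic loss has optimal predictions for $p\in\{0,1\}$ only if $\mathcal V$ contains $\pm\infty$, and then it takes the value $\infty$. All results above hold for $l$ with values in $[0,\infty]$, under the convention $0\cdot\infty=0$.

Indeed, the strict inequality in Definition~\ref{natural}(i) forces $L^*(p)=L(p,\psi(p))$ to be finite. Hence $\Delta L$ is well defined, and both values $l(\pm1,\psi(t))$ are finite for $0<t<1$. It follows that \eqref{excess} still holds and that $\delta(\epsilon)\le\Delta L(0,\psi(1/k))<\infty$.

In Lemma~\ref{between} there is nothing to prove if $L(p,v)=\infty$. Otherwise $L(\cdot,v)$ is finite at the two distinct points $p$ and $q$, so both values $l(\pm1,v)$ are finite. As $0<t<1$, the function $D$ is then real-valued, and the proof applies as written.

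\end{document}
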